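# A short complexity proof for the second order corrector method in symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Zhang (2011) showed that a wide neighborhood infeasible interior point method with a second order corrector solves symmetric cone programs in $O(r^{3/2}\sqrt{\kappa}\log\epsilon^{-1})$ iterations. Here $r$ is the rank of the cone, $\epsilon$ is the tolerance, and $\kappa$ bounds a condition number attached to the scaling. We give a short, self-contained proof under their assumptions: the primal and dual problems are strictly feasible, the scaling is in the commutative class, the parameters are fixed, and a fixed multiple of the starting point dominates an optimal solution. One further inequality replaces $\sqrt{\kappa}$ by an absolute constant. Under the same assumptions, every commutative class scaling therefore needs $O(r^{3/2}\log\epsilon^{-1})$ iterations. From a feasible starting point in the neighborhood the bound is $O(r^{3/4}\log\epsilon^{-1})$.

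**Keywords** Symmetric cone · Euclidean Jordan algebra · Interior point method · Second order corrector · Iteration complexity

**Mathematics Subject Classification** 90C25 · 90C51

## 1 Introduction

Primal-dual interior point methods for symmetric cone programming (SCP) go back to Nesterov and Todd (1997). Monteiro and Zhang (1998) analyzed long step methods for semidefinite programming with the commutative class of directions, which contains the Nesterov–Todd (NT), XS and SX directions. Schmieta and Alizadeh (2003) carried this analysis over to SCP, and Rangarajan (2006) allowed infeasible starting points. Their bounds contain a factor $\sqrt\kappa$, where $\kappa$ bounds the condition number of an operator $G$ determined by the scaling. One has $\kappa=1$ for NT and $\kappa=O(r)$ for XS and SX.

Second order correctors were popularized by Mehrotra (1992) and analyzed for linear programming by Zhang and Zhang (1995). Zhang and Zhang (2011, Theorem 2) obtained the bound $O(r^{3/2}\sqrt\kappa\log\epsilon^{-1})$ for such a method in SCP. Later papers study different algorithms. Liu et al. (2012) and Yamashita and Yang (2026) use the NT scaling. Yang et al. (2017) and Sayadi Shahraki et al. (2017) treat the commutative class, with bounds that still depend on the scaling.

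The only proof of the 2011 theorem that we know is the original one. It constructs an auxiliary sequence of points and obtains its main estimate by referring to the proof of Proposition 3.7 of Rangarajan (2006). It also imports two more lemmas from that paper and several from Schmieta and Alizadeh (2003). It then bounds three step sizes separately and proves positivity by a continuity argument with determinants.

The proof below needs only textbook facts about Jordan algebras. Like the original, it first bounds the directions and then the step. The savings come from three choices.

- The directions and the error term are measured by a single norm. In this norm each Newton system is an orthogonal decomposition, and a short step automatically stays in the cone.
- The iterate is compared directly with an optimal solution, so there is no auxiliary sequence.
- The neighborhood is written as $s\succeq(1-\gamma)\mu x^{-1}$. Its scaling invariance is then immediate, and one lemma verifies all requirements on the step.

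In this proof $\sqrt\kappa$ enters only as a bound for the norm of the Jordan product. After proving the theorem, we show that this norm is at most $16$. Under the assumptions of Zhang and Zhang (2011), this lowers their XS and SX bounds from $O(r^2\log\epsilon^{-1})$ to $O(r^{3/2}\log\epsilon^{-1})$. We have not found this improvement in the literature.

Several ingredients are known, although we prove them all. The weighted norms of the directions, and their comparison through the condition number of $G$, come from Monteiro and Zhang (1998) and Schmieta and Alizadeh (2003). Lemma 1 is the Lyapunov lemma, and versions of it and of Lemma 2(1) are in Rangarajan (2006). Comparison with an optimal solution is standard in linear programming (Wright 1997, Chap. 6). Passing an error term through a Lyapunov equation is in the spirit of the short step analysis of Monteiro (1998).

Section 2 collects the algebraic facts, Sect. 3 states the algorithm, Sect. 4 contains the proofs, and Sect. 5 concludes.

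## 2 Euclidean Jordan algebras

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$. We use the inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$ and its norm $\|\cdot\|_F$. We write $u\preceq v$ for $v-u\in K$, and put $L(u)v=u\circ v$ and $Q_u=2L(u)^2-L(u^2)$. The following facts can be found in Faraut and Korányi (1994).

**(F1)** Each $L(u)$ is self-adjoint, and $K$ is self-dual. Every $z\in V$ can be written as $\sum_i\lambda_ic_i$ with a Jordan frame $c_1,\dots,c_r$, which is an orthonormal subset of $K$. Moreover, $z\in K$ if and only if all $\lambda_i\ge0$, and in that case $\|z\|_F\le\operatorname{tr}z$. Elements $x,s$ for which $L(x)$ and $L(s)$ commute have a common frame.

**(F2)** For $p\in\operatorname{int}K$, the map $Q_p$ is self-adjoint, maps $K$ onto $K$, and has inverse $Q_{p^{-1}}$. Also $Q_pe=p^2$, and $(Q_px)^{-1}=Q_{p^{-1}}x^{-1}$ for invertible $x$.

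**(F3)** A frame gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=\mathbb Rc_i$. For $z=\sum_i\lambda_ic_i$, the operators $L(z)$ and $Q_z$ act on $V_{ij}$ as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. In particular, $\|u\circ v\|_F\le\|u\|_F\|v\|_F$, and $L(x)$ is positive definite for $x\in\operatorname{int}K$.

We denote the component of $u$ in $V_{ij}=V_{ji}$ by $u_{ij}=u_{ji}$.

**Lemma 1** *If $x\in\operatorname{int}K$ and $x\circ z\in K$, then $z\in K$.*

*Proof* Write $z=\sum_i\lambda_ic_i$. Then $0\le\langle x\circ z,c_i\rangle=\langle x,z\circ c_i\rangle=\lambda_i\langle x,c_i\rangle$, and $\langle x,c_i\rangle>0$. □

## 3 Algorithm

### 3.1 Problem background

Let $A:V\to\mathbb R^m$ be linear, $b\in\mathbb R^m$ and $c\in V$. The primal and dual problems are

$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\}.$$

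Our *standing assumptions* are those of Zhang and Zhang (2011): $A$ is surjective, and both problems are strictly feasible. By conic duality, optimal solutions $(x_*,s_*,y_*)$ exist and satisfy $\langle x_*,s_*\rangle=0$.

Put $\mu=\langle x,s\rangle/r$. For $\gamma\in(0,1)$, the wide neighborhood $\mathcal N_{-\infty}(\gamma)$ consists of the points $(x,s,y)$ with $x,s\in\operatorname{int}K$ and $\lambda_{\min}(Q_{x^{1/2}}s)\ge(1-\gamma)\mu$. Applying $Q_{x^{-1/2}}$ turns this inequality into

$$s\succeq(1-\gamma)\mu\,x^{-1}.\tag{1}$$

Given $p\in\operatorname{int}K$, a tilde denotes the image of a primal element under $Q_p$, or of a dual element under $Q_{p^{-1}}$. The scaling $p$ is in the *commutative class* at $(x,s)$ if $L(\tilde x)$ and $L(\tilde s)$ commute. Then $G=L(\tilde s)^{-1}L(\tilde x)$ is positive definite, and $\operatorname{Cond}(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$.

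### 3.2 Algorithm

The method of Zhang and Zhang (2011) runs as follows.

**Step 1** Fix $\sigma,\gamma,\epsilon\in(0,1)$ and $(x_0,s_0,y_0)\in\mathcal N_{-\infty}(\gamma)$. Put $k=0$ and $\phi_0=1$.

**Step 2** Stop if $\mu_k\le\epsilon\mu_0$. Otherwise write $(x,s,y,\mu,\phi)$ for $(x_k,s_k,y_k,\mu_k,\phi_k)$, pick a commutative class scaling, and solve

$$A\Delta x^a=b-Ax,\quad A^T\Delta y^a+\Delta s^a=c-s-A^Ty,\quad \tilde s\circ\Delta\tilde x^a+\tilde x\circ\Delta\tilde s^a=\sigma\mu e-\tilde x\circ\tilde s.\tag{2}$$

**Step 3** Find the corrector from

$$A\Delta x^c=0,\quad A^T\Delta y^c+\Delta s^c=0,\quad \tilde s\circ\Delta\tilde x^c+\tilde x\circ\Delta\tilde s^c=-\Delta\tilde x^a\circ\Delta\tilde s^a.\tag{3}$$

**Step 4** Put $x(\alpha)=x+\alpha\Delta x^a+\alpha^2\Delta x^c$, define $s(\alpha)$ and $y(\alpha)$ likewise, and let $\mu(\alpha)=\langle x(\alpha),s(\alpha)\rangle/r$. Call $\alpha$ *admissible* if

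$$(x(\alpha),s(\alpha),y(\alpha))\in\mathcal N_{-\infty}(\gamma)\quad\text{and}\quad\mu(\alpha)\ge(1-\alpha)\phi\mu_0.$$

Let $\hat\alpha$ be the supremum of all $t\le1$ such that every $\alpha\in[0,t]$ is admissible.

**Step 5** Let $\alpha_k$ minimize $\mu(\alpha)$ on $[0,\hat\alpha]$. Take $(x(\alpha_k),s(\alpha_k),y(\alpha_k))$ as the next iterate, put $\phi_{k+1}=(1-\alpha_k)\phi_k$, increase $k$ and go to Step 2.

*Remark 1* In the original notation, $\hat\alpha=\min(\alpha_{k1},\alpha_{k2})$, and Step 5 maximizes $\delta(\alpha)=1-\mu(\alpha)/\mu$. We include the endpoint $\hat\alpha$ so that the optimum is attained. If $\mu(\hat\alpha)>0$, the endpoint is admissible by continuity, since (1) keeps $x(\alpha)^{-1}$ bounded. If $\mu(\hat\alpha)=0$, the algorithm stops there, and (4) below still holds.

*Remark 2* A step $\alpha$ multiplies both residuals by $1-\alpha$. Hence $\phi_k\in[0,1]$ and

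$$Ax_k-b=\phi_k(Ax_0-b),\quad A^Ty_k+s_k-c=\phi_k(A^Ty_0+s_0-c),\quad \phi_k\mu_0\le\mu_k.\tag{4}$$

*Remark 3* For an infeasible start we assume that, for some optimal solution and some $\Phi\ge1$,

$$x_*\preceq\Phi x_0,\qquad s_*\preceq\Phi s_0.\tag{5}$$

Zhang and Zhang (2011, Remark 2) take $x_0=s_0=\rho_0e$, where $\Phi\rho_0$ is at least the largest eigenvalue of $x_*$ and $s_*$. This implies (5), and their other condition on $\rho_0$ is not needed. As in their paper, the constants in $O(\cdot)$ depend only on $\sigma$, $\gamma$ and $\Phi$.

## 4 Analysis

Fix an iteration. Apply $Q_p$ to all primal elements and $Q_{p^{-1}}$ to all dual elements, including the starting point, the optimal solution and $c$. Replace $A$ by $AQ_{p^{-1}}$. By (F2), this preserves the linear constraints, the primal-dual inner products, and (1), (4) and (5). We may therefore drop the tildes and assume that

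$$x=\sum_i\xi_ic_i,\qquad s=\sum_i\zeta_ic_i,\qquad \xi_i\zeta_i\ge\tau:=(1-\gamma)\mu,$$

where the inequality is (1). Put $\xi_{ij}=(\xi_i+\xi_j)/2$ and $\zeta_{ij}=(\zeta_i+\zeta_j)/2$. Define an inner product and its norm by

$$[g,h]=\frac1\tau\langle L(x)^{-1}L(s)^{-1}g,h\rangle,\qquad |h|^2=[h,h]=\frac1\tau\sum_{i\le j}\frac{\|h_{ij}\|_F^2}{\xi_{ij}\zeta_{ij}}.$$

A primal element $u$ is measured by $|u|_P=|s\circ u|$, and a dual element $v$ by $|v|_D=|x\circ v|$. Explicitly,

$$|u|_P^2=\frac1\tau\sum_{i\le j}\frac{\zeta_{ij}}{\xi_{ij}}\|u_{ij}\|_F^2,\qquad |v|_D^2=\frac1\tau\sum_{i\le j}\frac{\xi_{ij}}{\zeta_{ij}}\|v_{ij}\|_F^2.$$

Since $[s\circ u,x\circ v]=\langle u,v\rangle/\tau$, the Cauchy–Schwarz inequality and Pythagoras' theorem give

$$|\langle u,v\rangle|\le\tau|u|_P|v|_D,\tag{6}$$

$$|u|_P^2+|v|_D^2=|s\circ u+x\circ v|^2\quad\text{if }\langle u,v\rangle=0.\tag{7}$$

By (7) and the surjectivity of $A$, the homogeneous form of the square systems (2) and (3) has only the zero solution. Thus the directions are well defined.

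**Lemma 2** *Let $u,v\in V$ and $z\in K$. Then:*

(1) *$|z|_P\le\langle s,z\rangle/\tau$ and $|z|_D\le\langle x,z\rangle/\tau$.*

(2) *$u\succeq-|u|_P\,x$ and $v\succeq-|v|_D\,s$.*

(3) *$|u\circ v|\le C|u|_P|v|_D$ holds with $C=\sqrt{\operatorname{Cond}(G)}$.*

*Proof* By symmetry, it suffices to prove the first halves of (1) and (2).

(1) From $\xi_i\ge\tau/\zeta_i$ we get $\xi_{ij}\ge\tau\zeta_{ij}/(\zeta_i\zeta_j)$. Since $Q_{s^{1/2}}z\in K$,

$$\tau|z|_P\le\Big(\sum_{i\le j}\zeta_i\zeta_j\|z_{ij}\|_F^2\Big)^{1/2}=\|Q_{s^{1/2}}z\|_F\le\operatorname{tr}(Q_{s^{1/2}}z)=\langle s,z\rangle.$$

(2) By (6) and part (1), $\langle u,z\rangle\ge-|u|_P\langle x,z\rangle$ for every $z\in K$. Now use self-duality.

(3) We have $\xi_{ij}\zeta_{ij}\ge(\xi_i\xi_j\zeta_i\zeta_j)^{1/2}\ge\tau$, so $|u\circ v|\le\|u\|_F\|v\|_F/\tau$. As $G$ acts on $V_{ij}$ by $\xi_{ij}/\zeta_{ij}$, we also have $\|u\|_F^2\le\tau\lambda_{\max}(G)|u|_P^2$ and $\|v\|_F^2\le\tau|v|_D^2/\lambda_{\min}(G)$. □

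From now on, $C\ge1$ is any constant for which the inequality in Lemma 2(3) holds for all $u,v$. Set

$$M=\frac{2\sqrt r}{1-\gamma}\ \text{ for a feasible start},\qquad M=\frac{12\Phi^2r}{1-\gamma}\ \text{ for an infeasible start satisfying (5)}.$$

**Lemma 3** *We have $|\Delta x^a|_P,|\Delta s^a|_D\le M$ and $|\Delta x^c|_P,|\Delta s^c|_D\le CM^2$.*

*Proof* Since $\langle\Delta x^c,\Delta s^c\rangle=0$, the second claim follows from the first by (3), (7) and Lemma 2(3). For the first claim, let $h=\sigma\mu e-x\circ s$. Then

$$|h|^2=\frac1\tau\sum_i\frac{(\sigma\mu-\xi_i\zeta_i)^2}{\xi_i\zeta_i}\le\frac1\tau\sum_i\Big(\frac{\mu^2}{\tau}+\xi_i\zeta_i\Big)\le\frac{2r}{(1-\gamma)^2}.$$

For a feasible start, $\langle\Delta x^a,\Delta s^a\rangle=0$, and (7) finishes the proof.

In the infeasible case put $f=x-x_*$ and $g=s-s_*$. By (2), $\Delta x^a+f\in\ker A$ and $\Delta s^a+g\in\operatorname{range}A^T$. So (7) bounds both $|\Delta x^a+f|_P$ and $|\Delta s^a+g|_D$ by $|h+s\circ f+x\circ g|$. The triangle inequality and Lemma 2(1) now give

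$$|\Delta x^a|_P,\ |\Delta s^a|_D\le|h|+2(|f|_P+|g|_D)\le|h|+\frac2\tau\big(2r\mu+\langle s,x_*\rangle+\langle x,s_*\rangle\big).\tag{8}$$

Let $\bar x=\phi x_0+(1-\phi)x_*$ and $\bar s=\phi s_0+(1-\phi)s_*$. By (4), $x-\bar x\in\ker A$ and $s-\bar s\in\operatorname{range}A^T$, so these two elements are orthogonal. By (5), $\langle x_*,s_*\rangle=0$ and (4),

$$\langle\bar x,\bar s\rangle\le\big(\phi^2+2\Phi\phi(1-\phi)\big)r\mu_0\le2\Phi\phi r\mu_0\le2\Phi r\mu.$$

Condition (5) also gives $x_*\preceq\Phi\bar x$ and $s_*\preceq\Phi\bar s$. Therefore

$$\langle s,x_*\rangle+\langle x,s_*\rangle\le\Phi\big(\langle s,\bar x\rangle+\langle x,\bar s\rangle\big)=\Phi\big(r\mu+\langle\bar x,\bar s\rangle\big)\le3\Phi^2r\mu.$$

Thus the right side of (8) is at most $(\sqrt{2r}+10\Phi^2r)/(1-\gamma)\le M$. □

**Lemma 4** *Let $\bar\alpha=\sqrt{\gamma\sigma(1-\sigma)}\,/\,(4CM^{3/2})$. Every $\alpha\in(0,\bar\alpha]$ is admissible and satisfies $\mu(\alpha)\le\big(1-\tfrac12(1-\sigma)\alpha\big)\mu$.*

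*Proof* Write $x'=x(\alpha)$, $s'=s(\alpha)$ and $\omega=C^2M^3\alpha^3$. The choice of $\bar\alpha$ gives

$$\alpha CM\le\tfrac18,\qquad16\omega\le\gamma\sigma(1-\sigma)\alpha.\tag{9}$$

By Lemma 3, both $|x'-x|_P$ and $|s'-s|_D$ are at most $\alpha M+\alpha^2CM^2\le1/(2C)$. Lemma 2(2) yields $x'\succeq x/2$ and $s'\succeq s/2$, so $x',s'\in\operatorname{int}K$.

By (2) and (3),

$$x'\circ s'=(1-\alpha)\,x\circ s+\alpha\sigma\mu e+R,\tag{10}$$

where $R=\alpha^3(\Delta x^a\circ\Delta s^c+\Delta x^c\circ\Delta s^a)+\alpha^4\Delta x^c\circ\Delta s^c$. Over these three products $u\circ v$, the numbers $|u|_P|v|_D$ add up to at most $2\alpha^3CM^3+\alpha^4C^2M^4\le3\omega/C$. Hence $|R|\le3\omega$ by Lemma 2(3), and $|\operatorname{tr}R|\le3\omega\mu$ by (6). Taking traces in (10), we obtain

$$|\mu(\alpha)-(1-\alpha+\alpha\sigma)\mu|\le3\omega\mu.\tag{11}$$

With (9), this proves the stated upper bound on $\mu(\alpha)$. It also gives $\mu(\alpha)\ge(1-\alpha)\mu\ge(1-\alpha)\phi\mu_0$.

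It remains to check (1) at $(x',s')$. Let $q$ solve $x'\circ q=R$. Then

$$|q|_D=|R-(x'-x)\circ q|\le3\omega+\tfrac12|q|_D.$$

So $|q|_D\le6\omega$, and Lemma 2(2) gives $-q\preceq6\omega s\preceq12\omega s'$. Put $\tau'=(1-\alpha)\tau+\alpha\sigma\mu\le\mu$. Equation (10) can be rewritten as

$$x'\circ\big(s'-q-\tau'(x')^{-1}\big)=(1-\alpha)(x\circ s-\tau e)\in K.$$

By Lemma 1, $(1+12\omega)s'\succeq s'-q\succeq\tau'(x')^{-1}$. Finally, (11) and (9) give

$$(1-\gamma)\mu(\alpha)\le\tau'-\gamma\sigma\alpha\mu+3\omega\mu\le\tau'-12\omega\mu\le\frac{\tau'}{1+12\omega}.$$

Thus $s'\succeq(1-\gamma)\mu(\alpha)(x')^{-1}$. □

We can now prove the main theorem of Zhang and Zhang (2011).

**Theorem 1** *Under the standing assumptions, suppose that (5) holds and that $\operatorname{Cond}(G)\le\kappa$ at every iteration. Then the algorithm stops after $k=O(r^{3/2}\sqrt\kappa\log\epsilon^{-1})$ iterations, with*

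$$\langle x_k,s_k\rangle\le\epsilon\langle x_0,s_0\rangle,\quad\|Ax_k-b\|\le\epsilon\|Ax_0-b\|,\quad\|A^Ty_k+s_k-c\|\le\epsilon\|A^Ty_0+s_0-c\|.$$

*For a feasible start, (5) is not needed and $k=O(r^{3/4}\sqrt\kappa\log\epsilon^{-1})$.*

*Proof* Take $C=\sqrt\kappa$. By Lemma 4, $\hat\alpha\ge\bar\alpha$ at every iteration, so

$$\mu_{k+1}\le\mu(\bar\alpha)\le\big(1-\tfrac12(1-\sigma)\bar\alpha\big)\mu_k.$$

The algorithm therefore stops after at most

$$\left\lceil\frac{8\,C\,M^{3/2}}{\sqrt{\gamma\sigma}\,(1-\sigma)^{3/2}}\,\log\epsilon^{-1}\right\rceil\tag{12}$$

iterations. Here $M=O(r)$, and $M=O(\sqrt r)$ for a feasible start. At termination $\phi_k\le\mu_k/\mu_0\le\epsilon$, and (4) gives the residual bounds. □

The rest of this section is not needed for Theorem 1. It improves the constant $C$, using the Peirce multiplication rules (Faraut and Korányi 1994, Theorem IV.2.1):

- $V_{ij}\circ V_{ij}\subseteq V_{ii}+V_{jj}$;
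- $V_{ij}\circ V_{jl}\subseteq V_{il}$ for $i\ne l$;
- Peirce spaces with disjoint index sets have product zero.

**Lemma 5** *The inequality in Lemma 2(3) holds with $C=16$.*

*Proof* For any $i,j,l$ we have $\xi_{ij}\le\xi_{jl}+\xi_{il}$ and $\zeta_{jl}\le\zeta_{ij}+\zeta_{il}$. Hence

$$\frac{\xi_{ij}}{\xi_{jl}\xi_{il}}\cdot\frac{\zeta_{jl}}{\zeta_{ij}\zeta_{il}}\le\Big(\frac1{\xi_{il}}+\frac1{\xi_{jl}}\Big)\Big(\frac1{\zeta_{il}}+\frac1{\zeta_{ij}}\Big)\le\frac{16}\tau.\tag{13}$$

Indeed, in each of the four products the two index pairs share an index $n$, so the denominator is at least $\xi_n\zeta_n/4\ge\tau/4$.

Consider the symmetric $r\times r$ matrices $U=(|u_{ij}|_P)$ and $W=(|v_{ij}|_D)$. Their Frobenius norms are at most $\sqrt2|u|_P$ and $\sqrt2|v|_D$. By (13) and $\|u_{ij}\circ v_{jl}\|_F\le\|u_{ij}\|_F\|v_{jl}\|_F$,

$$|(u_{ij}\circ v_{jl})_{il}|\le4\,U_{ij}W_{jl}.$$

By the multiplication rules, only products of the form $u_{ij}\circ v_{jl}$ or $u_{lj}\circ v_{ji}$ contribute to $(u\circ v)_{il}$. Thus $|(u\circ v)_{il}|\le4(UW+WU)_{il}$. Summing squares over $i\le l$, we get

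$$|u\circ v|\le4\|UW+WU\|_F\le8\|U\|_F\|W\|_F\le16|u|_P|v|_D.\qquad\square$$

**Theorem 2** *Under the standing assumptions, let the scalings be chosen arbitrarily in the commutative class. If (5) holds, the algorithm stops with the accuracy stated in Theorem 1 after $O(r^{3/2}\log\epsilon^{-1})$ iterations. For a feasible start it stops after $O(r^{3/4}\log\epsilon^{-1})$ iterations.*

*Proof* Repeat the proof of Theorem 1 with $C=16$ in (12). □

*Remark 4* Theorem 2 contains Corollary 1 and Theorem 3 of Zhang and Zhang (2011), and requires no estimate of $\operatorname{Cond}(G)$. For the XS and SX scalings it improves both of their bounds by a factor of $\sqrt r$.

## 5 Conclusions

The complexity of the second order corrector method is governed by two numbers: the size $M$ of the Newton direction and the norm $C$ of the Jordan product. Under the assumptions of Sect. 3, the method needs $O(CM^{3/2}\log\epsilon^{-1})$ iterations. The elementary choice $C=\sqrt\kappa$ gives the theorem of Zhang and Zhang (2011). The choice $C=16$ extends their NT bounds to the whole commutative class.
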